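# A Sharp Cube-Root Limit On The Missed-Thrust-Duration Recoverable By Unsaturated Cartesian LQR Feedback In Planar Two-Body Motion

Claude

*Autonomous unpublished manuscript*

## Abstract

The bi-level missed thrust design of Sinha and Beeson assigns recovery to a linear quadratic regulator (LQR) acting on the Cartesian deviation from a reference trajectory. We determine the order of the longest outage that such a regulator can be guaranteed to handle. It is flown without clipping in planar two-body dynamics with a small thrust limit $\bar u$. The control weight is a constant multiple of the identity, while the time-varying state weight, the terminal weight and the horizon are arbitrary.

For every eccentricity below one, we exhibit a descending spiral on which every such regulator fails after one of five outages of duration at most $C\bar u^{-1/3}$. Either it commands more thrust than is available, or the spacecraft falls steadily behind until the horizon ends or the lag reaches a fixed angle. Conversely, along any reference that keeps a fixed thrust margin and stays in a compact family of ellipses, some regulator recovers from every outage up to $c\bar u^{-1/3}$.

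Outages up to $c\bar u^{-1/2}$ can be recovered by feeding back orbital element differences. For outages ending on a circular target orbit, an explicit linear Cartesian law that is not an LQR does as well.

## Nomenclature

| Symbol | Meaning |
|---|---|
| $\xi=(q,v)$ | inertial position and velocity, with $r=\lvert q\rvert$ and $\hat q=q/r$ |
| $u,\ \bar u$ | thrust acceleration and its limit |
| $\tau_1,\ \tau_2,\ \Delta$ | start and end of an outage, and a bound on its duration |
| $n,\ \mathbf e,\ \lambda$ | mean motion, eccentricity vector and mean longitude |
| $z,\ \hat z$ | element difference and its linear estimate |
| $\psi$ | lag in mean longitude |
| $P_t,\ K_t$ | Riccati matrix and feedback gain |
| $\iota_1,\dots,\iota_4$ | coordinate unit vectors |
| $\langle\cdot\rangle$ | time average over one Keplerian period |
| $\dagger,\ \omega$ | superscripts for the reference and a realization |

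## I. Introduction

Low-thrust spacecraft spend much of their flight thrusting, so a safe mode often interrupts a planned burn [2]. Missed thrust analysis measures the effect of such an outage on a given trajectory [3]. Missed thrust design builds recovery into the optimization, through chance constraints [4] or explicit recovery trajectories [5, 6]. Recent methods treat repeated outages by covariance steering [7] or by resampled scenarios [8].

Sinha and Beeson [1] pose the design as a bi-level problem. The upper level selects the reference, and the *lower level* (LL), or follower, computes the recovery. They take the follower to be an unconstrained LQR, which makes the hierarchy collapse to a smooth single-level program. They support this choice with a certificate on the outage duration for which the linear model remains accurate. The certificate does not grow as the thrust decreases, and their simulations recover from much longer outages. This leaves open how long an outage an LQR follower can handle when its weights are chosen as well as possible.

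For the linearized equations there is no limit, because low-gain regulators remove any bounded set of deviations under any thrust bound [9–11]. For the true dynamics, it is well known that Cartesian coordinates represent along-track offsets poorly [12, 13], and feedback laws in orbital elements are established [14, 15]. Failures of LQR tracking after outages have also been observed numerically in the three-body problem [16]. To our knowledge, no earlier result bounds the recoverable duration uniformly over the state weights and horizons of the regulator.

The mechanism is easiest to see on the unit circular orbit. A spacecraft trailing by an angle $\psi$ has radial Hill coordinate close to $-\psi^2/2$. The linear model reads this as a lower orbit that is already catching up. A regulator of low gain responds by raising the orbit, which increases the lag. An outage of duration $\Delta$ produces a true energy error of order $\bar u\Delta$ and a lag of order $\bar u\Delta^2$. The false reading therefore dominates once $\bar u\Delta^3$ is large. The main task is to show that no choice of state weights escapes this effect.

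The contributions, all for planar two-body motion with small thrust, are as follows.

1. We prove that every unclipped LQR follower with a constant scalar control weight fails at a duration of order $\bar u^{-1/3}$ on a descending spiral, at every eccentricity below one (Theorem 1).
2. We show that this order is attained along every reference that has a fixed thrust margin and stays in a compact family of ellipses (Theorem 2).
3. We show that the order improves to $\bar u^{-1/2}$ if the Cartesian measurement is replaced (Theorem 2) or, on a circular target orbit, if LQR optimality is dropped (Theorem 3).

In § II we state the problem, and in § III we rewrite the follower in element coordinates. The main theorems and their supporting lemmas are in § IV. In § V we treat the Hill frame and compare with [1], and § VI concludes.

## II. Problem Formulation

We use units in which the gravitational parameter is one:

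$$\dot q=v,\qquad \dot v=-q/r^3+u,\qquad q,v,u\in\mathbb R^2,\qquad |u|\le\bar u. \tag{1}$$

A reference $(\xi^\dagger,u^\dagger)$ solves Eq. (1) on $[t_0,T)$, where $T\le\infty$. A realization $\xi^\omega$ follows the reference until $\tau_1$, coasts on $[\tau_1,\tau_2]$, and then applies $u^\omega=u^\dagger+\tilde u$. Write $\tilde\xi=\xi^\omega-\xi^\dagger$.

The LL problem of [1] minimizes

$$\tilde\xi_T^\top Q_f\tilde\xi_T+\int_{\tau_2}^{T}\big(\tilde\xi^\top Q_t\tilde\xi+\tilde u^\top R\tilde u\big)\,dt \tag{2}$$

subject to the linearization of Eq. (1) about the reference. We allow any bounded $Q_t\succeq0$ and any $Q_f\succeq0$. We also allow the constraint $\tilde\xi_T=0$, or an infinite horizon. As in the numerical study of [1], $R$ is a constant multiple of the identity, and we scale the cost so that $R=\mathrm{Id}$.

The solution of Eq. (2) is a linear state feedback, which we apply to the true deviation $\tilde\xi$. As in [1], the thrust limit is not part of the LL problem. It is a requirement that the resulting command must meet.

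Our example is the *descending spiral* with parameters $e\in[0,1)$ and $\sigma>0$. For $t\ge0$, this reference coasts on a prograde target ellipse with semi-major axis one and eccentricity $e$, at any phase. Before that, it brakes along its velocity:

$$u^\dagger=-f\,v^\dagger\quad\text{for }-\bar u^{-2/3}\le t<0,\qquad f=\sigma\bar u. \tag{3}$$

An outage $[-d,0]$ removes the end of the burn. The whole thrust budget is then available for recovery.

## III. Methodology

### A. Element Coordinates

Put $w=(1-n)/3$ and $I=(w,\mathbf e)\in\mathbb R^3$. The map $\Psi(\xi)=(I,\lambda)$ is a smooth coordinate system on prograde elliptic states, including circular ones [17]. Let $\mathcal B=\partial\Psi/\partial v$, and let $G$ consist of its first three rows. The first row is $n^{1/3}v^\top$, because the energy is $-n^{2/3}/2$.

Write

$$z=\Psi(\xi^\omega)-\Psi(\xi^\dagger)=(z_I,-\psi),\qquad B_t=\mathcal B(\xi^\dagger_t),\qquad N=-3\,\iota_4\iota_1^\top.$$

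The subscript $I$ denotes the first three components of a vector. Without thrust, $I$ is constant and $\dot\lambda=1-3w$. Hence the exact deviation dynamics are

$$\dot z=Nz+\mathcal B(\xi^\omega)u^\omega-B_tu^\dagger. \tag{4}$$

A linear Cartesian law has access only to the linear estimate

$$\hat z=d\Psi(\xi^\dagger)\,\tilde\xi=z+O(|z|^2).$$

In this variable the LL model is $\dot{\hat z}=A_t\hat z+B_t\tilde u$, with $A_t=N+O(|u^\dagger_t|)$.

### B. The Follower As A Riccati Inequality

We call an *LQR follower* any law of the form

$$\tilde u=-K_t\hat z,\qquad K_t=B_t^\top P_t,\qquad P_t\succeq0,\qquad \dot P+A^\top P+PA\preceq K^\top K, \tag{5}$$

with $P$ locally Lipschitz for $t<T$. Every solution of Eq. (2) has this form, and the slack in the inequality is the state weight. Deviations in the inertial frame or in any Hill frame are invertible linear functions of $\hat z$, and the corresponding thrust vectors differ by a rotation. The class is therefore the same in all these frames.

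When the reference coasts, $A=N$. Define $\mathcal LX=\dot X-NX-XN^\top$. For any differentiable $X_t\succeq0$, Eq. (5) then gives

$$\tfrac{d}{dt}\operatorname{tr}(PX)\le\operatorname{tr}(P\,\mathcal LX)+\operatorname{tr}(KXK^\top). \tag{6}$$

The state weights do not appear in Eq. (6). Testing a matrix inequality against a positive semidefinite multiplier is standard semidefinite duality [18]. We will let the multiplier depend on the lag, which yields an instability argument in the spirit of Chetaev [19].

## IV. Theoretical Results: Maximum Recoverable Missed Thrust Duration

### A. Mathematical Preliminaries

#### 1. Additional Notation

For the spiral, $\xi=(q,v)$ without a superscript denotes the $2\pi$-periodic Keplerian motion on the target ellipse. For $t\ge0$ we have $w^\dagger=0$, and we write $w=z_1$ for the value on a realization.

Let $S=(2q,-v)$. Then $d\Psi\,\dot\xi=\iota_4$ and $d\Psi\,S=\iota_1$. Define the periodic vectors

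$$g=-d\Psi\,\ddot\xi,\qquad g_1=d\Psi\,\dot S,\qquad g_2=d\Psi\,\xi^{(3)},\qquad b=Bv.$$

By Kepler scaling, the state with $z=(w,0,0,-\psi)$ is $\big(n^{-2/3}q_{t-\psi},\ n^{1/3}v_{t-\psi}\big)$, where $n=1-3w$. Taylor expansion gives, for $t\ge 0$ and small $z$,

$$\hat z=-\psi\iota_4-\tfrac12\psi^2g-\tfrac16\psi^3g_2+w\iota_1-w\psi g_1+O\big(|z_2|+|z_3|+w^2+\psi^4\big). \tag{7}$$

With $\operatorname{sym}M=(M+M^\top)/2$, set

$$Z_0=\operatorname{sym}(b\,\iota_4^\top),\qquad Z_1=\operatorname{sym}\big(\tfrac12 b\,g^\top-B\dot v\,\iota_4^\top\big).$$

These matrices satisfy

$$\operatorname{tr}(PZ_0)=v\cdot K\iota_4,\qquad \operatorname{tr}(PZ_1)=\tfrac12v\cdot Kg-\dot v\cdot K\iota_4. \tag{8}$$

In Theorem 1 and Lemmas 1–3, the positive constants $c,C$ and those implied by $O(\cdot)$ depend only on $e$ and $\sigma$. In particular, they do not depend on the follower or on $\Lambda=f\Delta^3$. The symbol $o(1)$ refers to $\bar u\to0$ with $\Lambda$ fixed, so that $\Delta\to\infty$. We write $x\asymp y$ for $cy\le x\le Cy$.

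#### 2. Assumptions

The recovery results use two assumptions, and their constants depend only on $\mathcal K$ and $m$.

**(A1) Compactness.** The elements $I^\dagger_t$ stay in a fixed compact set $\mathcal K$ of prograde ellipses.

**(A2) Thrust margin.** The reference satisfies $|u^\dagger_t|\le(1-m)\bar u$ for a fixed $m\in(0,1)$.

The spiral satisfies both when $\sigma$ and $\bar u$ are small.

### B. Main Theorems

**Theorem 1 (Failure Of Every LQR Follower At The Cube-Root Scale).** *Fix $e\in[0,1)$ and $\sigma>0$. There are constants $\Lambda,\bar u_0>0$ and $\kappa\in(0,1)$ with the following property. Let $\bar u<\bar u_0$ and $\Delta=(\Lambda/f)^{1/3}$. On the spiral (3), consider the five outages $[-j\Delta/5,\,0]$, $j=1,\dots,5$. For every $T\in(0,\infty]$ and every LQR follower (5) on $[0,T)$, at least one of the following holds.*

*(i) One of the five realizations commands $|u^\omega|>\bar u$.*

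*(ii) After the longest outage, $\psi_0\ge f\Delta^2$, and $\dot\psi\ge f\Delta$ until $t=T$ or $\psi=\kappa$.*

In case (ii), the distance to the reference is comparable to $\psi$. It starts at order $\bar u^{1/3}$ and, if the horizon is long enough, reaches a value independent of $\bar u$.

*Proof.* Suppose that (i) fails, and consider the longest outage. We choose $\kappa$ small, then $\Lambda$ large, and then $\bar u_0$ small. Put

$$t_1=\Delta^{1/2},\qquad \psi_*=f\Delta^2=\Lambda/\Delta.$$

By Lemma 1, for $0\le t\le t_1$ with $t<T$,

$$w=(1+o(1))f\Delta,\qquad \psi=(\tfrac32+o(1))\psi_*,\qquad \dot\psi=3w+O(f)\ge f\Delta.$$

This proves (ii) if $T\le t_1$. Otherwise, Lemma 3 gives $\|P_{t_1}\|\le C/(\Lambda\Delta)=C\psi_*/\Lambda^2$. Let $J\subset[t_1,T)$ be the maximal interval starting at $t_1$ on which

$$\psi<\kappa,\qquad |z_I|<\kappa,\qquad w>f\Delta/2,\qquad \|P\|<\kappa\psi. \tag{9}$$

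All four conditions hold at $t_1$.

*Step 1: The false reading dominates.* On $J$ we have $\dot\psi=3w+O(f)\ge f\Delta$, and hence $\psi\ge f\Delta(\Delta+t)\ge\psi_*$. The thrust limit gives

$$|z_I|+|\dot\psi|\le Cf(\Delta+t)\le C\psi/\Delta\le C\psi^2/\Lambda. \tag{10}$$

*Step 2: The commanded energy change.* By Eq. (7),

$$u^\omega=\psi K\iota_4+\tfrac12\psi^2Kg+O\big((|z_I|+\psi^3)\|P\|\big).$$

Also $\dot w=n^{1/3}v^\omega\cdot u^\omega$, where $n^{1/3}v^\omega=v-\psi\dot v+O(|z_I|+\psi^2)$. Equations (8) and (10) now give

$$\dot w=\psi\operatorname{tr}(PZ_0)+\psi^2\operatorname{tr}(PZ_1)+O\big((\kappa+\Lambda^{-1})\psi^2\|P\|\big). \tag{11}$$

*Step 3: Testing the Riccati inequality.* Lemma 2 provides periodic matrices $X_0\succ0$ and $X_1$, and a constant $Y\succ0$, with $\mathcal LX_0=Z_0$ and $\mathcal LX_1=Z_1-Y$. Put

$$X=\psi X_0+\psi^2X_1,\qquad V=\operatorname{tr}(PX).$$

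For small $\kappa$ we have $X\succ0$ and $V\asymp\psi\|P\|$. Equation (6) gives

$$\dot V\le\psi\operatorname{tr}(PZ_0)+\psi^2\operatorname{tr}(PZ_1)-\psi^2\operatorname{tr}(PY)+C|\dot\psi|\,\|P\|+C\psi\|P\|^2.$$

Since $\operatorname{tr}(PY)\ge c\|P\|$, Eqs. (9)–(11) imply

$$\dot V\le\dot w-(c-C\kappa-C\Lambda^{-1})\,\psi^2\|P\|.$$

For small $\kappa$ and large $\Lambda$, we obtain

$$\dot V+c\,\psi V\le\dot w. \tag{12}$$

*Step 4: Closing the estimates.* We have $V_{t_1}\le C/\Delta^2$, $|\dot w|\le Cf$ and $\psi\ge f\Delta^2$. Equation (12) therefore gives $V\le C/\Delta^2$ on $J$, and so

$$\|P\|/\psi\le CV/\psi_*^2\le C/\Lambda^2\le\kappa/2.$$

Equation (12) also shows that $w-V$ is nondecreasing. Since $V\ge0$ and $\Delta^{-2}=f\Delta/\Lambda$,

$$w_t\ge w_{t_1}-V_{t_1}\ge\big(1-o(1)-C/\Lambda\big)f\Delta\ge\tfrac34f\Delta.$$

Finally, Eq. (10) gives $|z_I|\le C\kappa/\Delta\le\kappa/2$. None of the last three conditions in Eq. (9) can be the first to fail. Thus $J$ ends only when $t=T$ or $\psi=\kappa$, and Step 1 proves (ii). ∎

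**Theorem 2 (Matching Recovery Guarantee).** *Under (A1) and (A2), there are $c_0,c,C>0$ with the following property. Let $\Delta\ge1$ and $k=c_0/\Delta$.*

*(i) If $\bar u\Delta^3\le c$, there is an LQR follower such that, after any single outage of duration at most $\Delta$,*

$$|u^\omega_t|\le\bar u,\qquad |z_t|+|\tilde\xi_t|\le C\bar u\Delta^2\exp\big(-k(t-\tau_2)/4\big),\qquad\tau_2\le t<T. \tag{13}$$

*(ii) If only $\bar u\Delta^2\le c$, Eq. (13) holds for the law $\tilde u=-K_tz$, which applies the same gain to the true element difference.*

*Proof.* Take $P$ from Lemma 4. Put $D=\operatorname{diag}(1,1,1,k)$ and $\varrho=(z^\top Pz/k)^{1/2}$. That lemma gives

$$\varrho\asymp|Dz|,\qquad |z|\le C\varrho/k,\qquad \|KD^{-1}\|\le Ck.$$

During the outage, Eq. (4) gives $|z_I|\le C\bar u\Delta$ and $|\psi|\le C\bar u\Delta^2$. Hence $\varrho_{\tau_2}\le C_0\bar u\Delta$, with $C_0$ independent of $c_0\le1$.

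Suppose that $\varrho\le2C_0\bar u\Delta$. In case (i) we have $|K(\hat z-z)|\le Ck|z|^2\le C\varrho^2/k$, so

$$|\tilde u|\le Ck\varrho\,(1+\varrho/k^2),\qquad k\varrho\le2C_0c_0\bar u,\qquad \varrho/k^2\le2C_0c/c_0^2.$$

Choose $c_0$ small and then $c$ small. Then $|\tilde u|\le m\bar u$, so the thrust limit holds. Equation (4) becomes $\dot z=Nz+B\tilde u+O(\bar u|z|)$. With Eq. (17) of Lemma 4,

$$\tfrac{d}{dt}z^\top Pz\le-k\,z^\top Pz-|Kz|^2-2Kz\cdot K(\hat z-z)+C\bar u\varrho^2.$$

Completing the square gives

$$\tfrac{d}{dt}\varrho^2\le-k\varrho^2\big(1-C\varrho^2/k^4-C\bar u/k^2\big)\le-\tfrac12k\varrho^2.$$

The assumed bound on $\varrho$ therefore persists, and Eq. (13) follows.

In case (ii), all terms containing $\hat z-z$ are absent. The argument then needs only that $\bar u/k^2=\bar u\Delta^2/c_0^2$ is small. ∎

### C. Supporting Lemmas

#### 1. Drift On The Spiral

**Lemma 1.** *Consider an outage $[-d,0]$ on the spiral, with $fd^2\le1$ and $\bar u$ small. Then $\psi_0=\frac32fd^2+O(fd)$. For $0\le t\le d$, and as long as the thrust limit is respected,*

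$$z_I=(fd,0,0)+O\big(f(1+t)\big),\qquad \dot\psi=3w+O(f).$$

*Proof.* Identify the plane with $\mathbb C$, and let $h$ be the angular momentum. Then $\mathbf e=-ihv-\hat q$, so $Gv=(n^{1/3}|v|^2,\,-2ihv)$. Its orbit average is $(n,0,0)$, because $\langle|v|^2\rangle=n^{2/3}$ and $\langle v\rangle=0$.

On $[-d,0]$, the elements $I^\omega$ are constant, while $\dot I^\dagger=-fGv^\dagger$ and $n^\dagger=1+O(fd)$. The averaging estimate of Appendix A gives

$$z_I=\big(f(t+d),0,0\big)+O(f),\qquad -d\le t\le0.$$

By Eq. (4), $\dot\psi=3z_1+O(f)$ throughout, and integration gives $\psi_0$. For $t\ge0$, the thrust limit gives $|\dot z_I|\le Cf$. ∎

#### 2. Periodic Multipliers

**Lemma 2.** *There are smooth $2\pi$-periodic symmetric matrices $X_0\succ0$ and $X_1$, and a constant matrix $Y\succ0$, such that $\mathcal LX_0=Z_0$ and $\mathcal LX_1=Z_1-Y$.*

*Proof.* In components, with $i,j\le3$, the equation $\mathcal LX=Z$ reads

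$$\dot X_{ij}=Z_{ij},\qquad \dot X_{i4}+3X_{i1}=Z_{i4},\qquad \dot X_{44}+6X_{14}=Z_{44}.$$

Suppose that $\langle Z_{ij}\rangle=0$ for $i,j\le3$. Integrate the equations in the order shown. Choose the constants so that $\langle X_{i1}\rangle=\langle Z_{i4}\rangle/3$ and $\langle X_{14}\rangle=\langle Z_{44}\rangle/6$. The solution is then periodic.

For $Z=Z_0$, the upper $3\times3$ block vanishes, and $X_{11}=\langle|v|^2\rangle/6=1/6$. The matrix $\operatorname{diag}(0,1,1,1)$ lies in the kernel of $\mathcal L$. Adding a large multiple of it gives $X_0\succ0$.

The upper block of $Z_1$ has mean $Y_I=\frac12\operatorname{sym}\langle b_Ig_I^\top\rangle$. Appendix B shows that $Y_I\succ0$ for every $e\in[0,1)$. Take $Y=\operatorname{diag}(Y_I,1)$, and solve with $Z=Z_1-Y$. ∎

#### 3. The Thrust Limit Forces A Small Riccati Matrix

**Lemma 3.** *Let $\Lambda=f\Delta^3$ be large, let $\bar u$ be small in terms of $\Lambda$, and let $T>t_1=\Delta^{1/2}$. If an LQR follower respects the thrust limit on $[0,t_1]$ after each of the five outages, then $\|P_{t_1}\|\le C/(\Lambda\Delta)$.*

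*Proof.* We may assume that $\Delta\ge\Lambda\ge1$.

*Step 1: Separating the directions.* Put $s_j=j/5$ and $\psi_*=f\Delta^2$. By Lemma 1, uniformly on $[0,t_1]$, realization $j$ has

$$w_j=(s_j+o(1))f\Delta,\qquad \psi_j=(\tfrac32s_j^2+o(1))\psi_*.$$

The remainder in Eq. (7) is $O(f(1+t))$, since $w_j^2$ and $\psi_j^4$ are $o(f)$. Consider the $5\times5$ matrix with rows

$$\Big(\frac{w_j}{f\Delta},\ \frac{\psi_j}{\psi_*},\ \frac{w_j\psi_j}{f\Delta\psi_*},\ \frac{\psi_j^2}{\psi_*^2},\ \frac{\psi_j^3}{\psi_*^3}\Big).$$

Up to fixed column factors, it converges to the matrix with rows $(s_j,s_j^2,s_j^3,s_j^4,s_j^6)$. This limit is invertible, because a nonzero polynomial with at most five monomials has at most four positive roots.

Apply $K_t$ to Eq. (7) for each $j$, use $|K_t\hat z_j|\le\bar u$, and invert the matrix. After division by $f$,

$$\Delta|K\iota_1|+\Delta^2|K\iota_4|+\Lambda|Kg_1|+\Lambda\Delta|Kg|\le C\big(1+(1+t)\|K\|\big),\qquad 0\le t\le t_1. \tag{14}$$

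*Step 2: A first bound on the gain.* The vectors $S,\dot\xi,\dot S,\ddot\xi$ form a basis of $\mathbb R^4$ at every time. Indeed, $q$ and $v$ are independent, the position parts of $S$ and $\dot\xi$ are $2q$ and $v$, and

$$\dot S-2\dot\xi=(0,\ 3q/r^3),\qquad S+2r^3\ddot\xi=(0,\ -3v+6\dot r\hat q).$$

Thus $\iota_1,\iota_4,g_1,g$ form a basis, uniformly in $t$ by periodicity. For $t\le1$, Eq. (14) gives $\Lambda\|K\|\le C(1+\|K\|)$. Hence $\|K\|\le C/\Lambda$ on $[0,1]$.

*Step 3: From the gain to $P$.* For any $y\in\mathbb R^4$, the linear model has a trajectory $\zeta$ with $\zeta_0=0$ and $\zeta_1=y$, driven by an input $a$, such that $|\zeta|+|a|\le C|y|$. To construct it, let the Cartesian position deviation be the interpolating cubic polynomial. By Eq. (5),

$$\tfrac{d}{dt}\zeta^\top P\zeta\le|K\zeta|^2+2a\cdot K\zeta\le C|y|^2/\Lambda.$$

Integration gives

$$\|P_1\|\le C/\Lambda. \tag{15}$$

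*Step 4: Decay.* Fix $M$ so that $X_2=X_1+MX_0\succ0$, and put $U=\operatorname{tr}(PX_2)\asymp\|P\|$. Equations (6), (8) and (14) give, on $[1,t_1]$,

$$\dot U\le-cU+CU^2+C\big(|K\iota_4|+|Kg|\big)\le-cU+CU^2+\frac{C\big(1+(1+t)U\big)}{\Lambda\Delta}.$$

Here $(1+t)/\Delta=o(1)$. Whenever $U$ is below a small fixed threshold, it follows that

$$\dot U\le-\tfrac c2U+\frac{C}{\Lambda\Delta}. \tag{16}$$

By Eq. (15), $U$ starts below the threshold when $\Lambda$ is large, and Eq. (16) keeps it there. Thus $U_{t_1}\le C\exp(-ct_1/2)+C/(\Lambda\Delta)$. The first term is $o(1/\Delta)$. ∎

#### 4. A Low-Gain Riccati Solution

The next construction is the parametric Lyapunov design of Zhou, Duan and Lin [10, 11]. We need uniform bounds for it along a thrusting reference.

**Lemma 4.** *Assume (A1) and (A2), and let $k$ and $\bar u/k^2$ be sufficiently small. Put $D=\operatorname{diag}(1,1,1,k)$. There is a matrix $P_t$ satisfying Eq. (5) such that $ckD^2\preceq P_t\preceq CkD^2$ and*

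$$\dot P+N^\top P+PN=K^\top K-kP. \tag{17}$$

*Proof.* If $T$ is finite, extend the reference by coasting. Define

$$W_t=\int_0^\infty \exp(-ks)\exp(-Ns)B_{t+s}B_{t+s}^\top\exp(-N^\top s)\,ds.$$

For a unit vector $y$, put $\eta(\theta)=y_I+(3\theta y_4,0,0)$. Then $\exp(-N^\top s)Dy=(\eta(ks),ky_4)$, and so

$$k\,y^\top DW_tDy=k\int_0^\infty\exp(-ks)\,\big|G_{t+s}^\top\eta(ks)+O(k)\big|^2ds\le C.$$

For a lower bound, keep only $s\le1/k$. By Appendix A and integration by parts, replacing $GG^\top$ with its orbit average changes the result by $O(k+\bar u)$. That average is uniformly positive definite on $\mathcal K$, by Appendix B. Since $\int_0^1|\eta|^2d\theta\ge c$, the expression is bounded below by a positive constant. Hence $P=W^{-1}$ satisfies the stated bounds.

Differentiation gives $\dot W=-BB^\top+kW+NW+WN^\top$, which is equivalent to Eq. (17). Finally,

$$|y^\top P(A-N)y|\le C(\bar u/k)\,y^\top Py.$$

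The slack in Eq. (5) is therefore at least $kP/2$. Taking this slack as the state weight, and $P_T$ as the terminal weight when $T<\infty$, gives a problem of the form (2) whose Riccati matrix is $P$. ∎

## V. Application: Relative Spacecraft Motion

### A. A Linear Cartesian Law That Passes The Limit

Let the target orbit be the unit circle, with radial and along-track Hill coordinates $(x,y)$. The linear model is

$$\ddot x=3x+2\dot y+u_x,\qquad \ddot y=-2\dot x+u_y.$$

Consider the law

$$u_x=-6k\dot x,\qquad u_y=k\dot y+k^2y. \tag{18}$$

It ignores $x$, the coordinate that carries the false reading. It is not an LQR for any weights. The velocity gain of an LQR is the product of $R^{-1}$ and a positive semidefinite matrix, so its eigenvalues are nonnegative. Here the velocity gain is $\operatorname{diag}(6k,-k)$.

**Theorem 3 (Recovery By A Non-Optimal Linear Law).** *Assume (A1) and (A2), and let the reference coast on the unit circle for $t\ge0$. There are $c_0,c,C>0$ such that, if $\Delta\ge1$ and $\bar u\Delta^2\le c$, the law (18) with $k=c_0/\Delta$ satisfies Eq. (13) after every outage $[-d,0]$ with $d\le\Delta$.*

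*Proof.* *Step 1: The linear closed loop.* In the variables $(x,ky,\dot x,\dot y)$, the closed-loop matrix has the form $M_0+kM_1$. Its characteristic polynomial is

$$s^4+5ks^3+(1-7k^2)s^2+(3k-6k^3)s+3k^2.$$

The roots are $\pm i-k+O(k^2)$ and $k(-3\pm i\sqrt3)/2+O(k^2)$.

The zero eigenvalue of $M_0$ is semisimple. The restriction of $M_0+kM_1$ to the spectral subspace of the two small roots is therefore $k$ times a bounded matrix, whose eigenvalues stay separated. Hence all four spectral projections are bounded as $k\to0$, and

$$\big\|\exp\big((M_0+kM_1)t\big)\big\|\le C\exp(-kt/2),\qquad t\ge0. \tag{19}$$

*Step 2: The nonlinear terms.* The Hill state $\chi=(x,y,\dot x,\dot y)$ is related to $\hat z$ by

$$\hat z_1=2x+\dot y,\qquad \hat z_2+i\hat z_3=(3x+2\dot y-i\dot x)\,\hat q,\qquad \hat z_4=y-2\dot x.$$

Let $\eta$ be related to $z$ by the same formulas. Put $\varrho=|(\eta_1,k\eta_2,\eta_3,\eta_4)|\asymp|Dz|$. While the thrust limit holds, Eq. (4) shows that $\eta$ obeys the linear model up to $O(\bar u|z|)$.

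The difference $\chi-\eta$ is a smooth function of $z$ that vanishes to second order at $z=0$. Evaluating it at $z_I=0$ gives

$$\chi-\eta=(\cos\psi-1,\ \psi-\sin\psi,\ 0,\ 0)+O(|z_I||z|).$$

The command (18) therefore differs from its value at $\eta$ by $O(k|z_I||z|+k^2|\psi|^3)=O(k\varrho|z|)$. The total perturbation of the scaled linear closed loop is at most

$$Ck\varrho\,\big(\varrho/k+\bar u/k^2\big).$$

*Step 3: Conclusion.* As in Theorem 2, $\varrho_0\le C\bar u\Delta$. While the last bracket is small and the thrust limit holds, Eq. (19) and Grönwall's inequality give $\varrho_t\le C\bar u\Delta\exp(-kt/4)$. This bound gives $|u^\omega|\le Ck\varrho\le Cc_0\bar u$, and it bounds the bracket by $Cc/c_0^2$. Choosing $c_0$ and then $c$ small closes the argument. ∎

### B. Comparison With The First-Order Certificate

Take $T=\infty$ and a spiral satisfying (A2). Say that a law *recovers* from an outage if $|u^\omega|\le\bar u$ and $|\psi|<\kappa$ at all times, and $\tilde\xi_t\to0$. Here $\kappa$ is the constant of Theorem 1. For a class of laws, let $\Delta^*$ be the supremum of those $\Delta$ for which a single law in the class recovers from every outage $[-d,0]$ with $d\le\Delta$.

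**Corollary 1.** *With $e$ and $\sigma$ fixed, the following orders hold as $\bar u\to0$.*

| Class of laws | Eccentricity | $\Delta^*$ |
|---|---|---|
| LQR followers (5) | $0\le e<1$ | $\Theta(\bar u^{-1/3})$ |
| Constant linear gains on the Hill state | $e=0$ | $\Theta(\bar u^{-1/2})$ |
| All feedback laws | $0\le e<1$ | $\Theta(\bar u^{-1/2})$ |

*Proof.* The lower bounds follow from Theorems 2 and 3, with $\Delta$ chosen so that $C\bar u\Delta^2<\kappa$. The first upper bound is Theorem 1. The other two come from the corridor alone: by Lemma 1, an outage of duration $(\kappa/f)^{1/2}$ already gives $\psi_0>\kappa$. ∎

The certificate of [1] is the time at which an envelope $\bar\rho$, starting from zero, reaches a radius of at most $f_{\min}/\alpha$. The envelope satisfies $\dot{\bar\rho}\ge\alpha\bar\rho+f_{\max}$. Here $f_{\min}\le f_{\max}$ bound the missed forcing, and $\alpha\ge1$ bounds the Jacobian. In the present units the certified duration is therefore at most $\ln2$, whatever the thrust.

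That certificate concerns the Taylor remainder during the outage. If the aim is to guarantee recovery by the LQR feedback, its scale can be enlarged by a factor of order $\bar u^{-1/3}$ and no more.

The controllability energy ratio of [1] does not detect this limit. It tends to infinity with the recovery horizon, whereas Theorem 1 holds for every horizon.

For the circular case of [1], $\bar u\approx1.2\times10^{-4}$. The times $\ln 2$, $\bar u^{-1/3}$ and $\bar u^{-1/2}$ are then about 10 minutes, 5 hours and 23 hours. The last two indicate scale only, because we have not computed the constants.

### C. Scope

Theorem 1 also applies in three dimensions when the weights do not couple in-plane and out-of-plane motion, since the orbital plane is then invariant. This includes the diagonal weights of [1].

For $e=0$, it extends to any $R\succ0$ that is constant in the Hill frame, with constants depending on $R$. One takes $K=R^{-1}B^\top P$ and uses $K^\top RK$ in Eq. (5). The vectors $Bv$ and $B\dot v$ become $BR^{-1}v$ and $BR^{-1}\dot v$. Here $R^{-1}v=\rho_1v+\rho_2\hat q$, with constants $\rho_1>0$ and $\rho_2$. The second term contributes only an antisymmetric matrix to the average in Appendix B, so the proof is otherwise unchanged.

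The theorem makes no claim about clipped commands, open-loop execution, or recovery that is re-optimized on the nonlinear dynamics. In particular, it does not contradict the transcribed solutions reported in [1].

## VI. Conclusion

In planar two-body motion, an unclipped Cartesian LQR follower with a constant scalar control weight can be guaranteed to recover from outages of order $\bar u^{-1/3}$, given a thrust margin and a compact family of ellipses. The descending spiral shows that no state weight, terminal weight or horizon improves this order, at any eccentricity below one. The limit arises from combining LQR optimality with a Cartesian measurement. Measuring the deviation in orbital elements raises the guarantee to order $\bar u^{-1/2}$ while keeping a Riccati gain in the lower level. The sharp constants, and the corresponding question for clipped feedback, remain open.

## Appendix

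### A. Averaging Estimate

Let $\Theta(I,\lambda)$ be smooth and $2\pi$-periodic in $\lambda$. Then $\Theta-\langle\Theta\rangle=n\,\partial_\lambda\Theta^\sharp$ for a smooth periodic function $\Theta^\sharp$. Consider a trajectory with thrust $O(\bar u)$ and elements in a compact set. Along it, $\frac{d}{dt}\Theta^\sharp=n\,\partial_\lambda\Theta^\sharp+O(\bar u)$. Integration gives the classical first-order estimate

$$\Big|\int_s^t\big(\Theta-\langle\Theta\rangle\big)\,dt'\Big|\le C\big(1+\bar u(t-s)\big),$$

where the average is taken on the osculating ellipse.

### B. Positivity Of The Orbit Average

We show that $\operatorname{sym}\langle b_Ig_I^\top\rangle\succ0$ for every $e\in[0,1)$.

Since $\ln h=\frac12\ln(1-|\mathbf e|^2)-\frac13\ln n$, replacing the coordinate $w$ by $\ln h$ multiplies $b_I$ and $g_I$ by the same constant invertible matrix. This does not affect definiteness, so we use the coordinates $(\ln h,\mathbf e)$.

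Place the periapsis on the positive real axis and let $\nu$ be the true anomaly. Put $p=1+e\cos\nu=h^2/r$, and recall that $h\dot r=e\sin\nu$. From $\mathbf e=-ihv-\hat q$, the differential of $(\ln h,\mathbf e)$ maps

$$S\mapsto(1,\,0),\qquad (0,v)\mapsto\big(1,\,2(e+\hat q)\big),\qquad (0,\hat q)\mapsto(0,\,-ih\hat q).$$

We also have

$$-\ddot\xi=r^{-3}\big[\tfrac12S+(0,\ \tfrac32v-3\dot r\hat q)\big],\qquad e+ie\sin\nu\,\hat q=e\cos\nu\,\hat q.$$

It follows that

$$b_I=\big(1,\ 2(e+\cos\nu),\ 2\sin\nu\big),\qquad g_I=r^{-3}\big(2,\ 3p\cos\nu,\ 3p\sin\nu\big).$$

Because $dt=r^2d\nu/h$, any function $F$ satisfies $\langle Fr^{-3}\rangle=(2\pi h^3)^{-1}\int_0^{2\pi}Fp\,d\nu$. Therefore

$$h^3\langle b_Ig_I^\top\rangle=\begin{bmatrix}2&3e&0\\ 6e&3+\frac{33}{4}e^2&0\\ 0&0&3+\frac34e^2\end{bmatrix}.$$

The diagonal is positive, and the upper $2\times2$ block of the symmetric part has determinant $6-\frac{15}{4}e^2>0$. This proves the claim.

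The formula for $b_I=Gv$ holds for every semi-major axis, and its three components are linearly independent functions of $\nu$. Hence $y^\top G$ vanishes along a whole ellipse only if $y=0$. Thus $\langle GG^\top\rangle\succ0$, uniformly on compact sets, as used in Lemma 4.
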